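# Network Revenue Management Under Limited Switches: The Optimal Rate with Known Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much revenue a limit on price changes can cost a seller who knows the demand distribution. For network revenue management with a finite price menu, Simchi-Levi, Xu, and Zhao showed that the loss against the optimal dynamic policy is $\widetilde O(\sqrt T)$ once the switching budget $s$ reaches a critical value, and asked for the exact rate beyond it. We prove that the worst-case rate is $\widetilde\Theta(\sqrt{T/s})$. The upper bound needs no non-degeneracy assumption. The lower bound uses independent product demands and only $O(\log^2 s)$ products, resources, and price vectors. We also solve a fixed network with two resources and two price vectors, where the loss is $\Theta(\sqrt T/(s+1)^2)$ up to an additive constant. Hence no budget $s=T^{o(1)}$ improves the exponent $1/2$, and in the worst case a bounded loss requires an almost linear number of price changes.

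## 1. Introduction

We study price-based network revenue management (NRM). A firm sells $n$ products over $T$ periods from fixed stocks of $d$ resources. In each period it posts one of $K$ price vectors, and it may change the posted vector at most $s$ times.

Simchi-Levi, Xu, and Zhao (2019), henceforth SXZ, found the minimax regret rate of this problem when demand must be learned. They also considered known demand, where the relevant quantity is
$$\mathsf{Gap}(s)=\mathsf{Rev}(\pi^*[\infty])-\mathsf{Rev}(\pi^*[s]).$$
This is the expected revenue of the best unrestricted policy minus that of the best policy with $s$ switches. Let $\Lambda$ be the smallest support size of an optimal solution to the deterministic linear program (DLP). Their Theorems 1 and 2 show that the gap is linear in $T$ for $s<\Lambda-1$ and is $\widetilde O(\sqrt T)$ for $s\ge\Lambda-1$. In the note to the first figure of their online appendix, they remark that the second bound may be loose and pose the exact rate as an open problem.

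The re-solving literature suggests a fast decay. With $M$ solves of the DLP, the loss is $O(T^{2^{-M}})$ under non-degeneracy (Jasin and Kumar 2012). In accept/reject models it is $O(T^{(1/2+\epsilon)^M})$ even under degeneracy (Li, Wang, and Zhang 2024), and $O(\log\log T)$ solves give bounded loss (Bumpensanti and Wang 2020). In SXZ's learning problem, too, $O(\log\log T)$ switches attain the unrestricted rate. We show that $\mathsf{Gap}(s)$ can decay far more slowly.

### 1.1. Contributions

The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log T$.

First, we give a fixed instance with $K=d=2$ and $\Lambda=1$ on which $\mathsf{Gap}(s)$ has order $\sqrt T/(s+1)^2$, up to an additive constant, for every $s$ (Theorem 1). The bound of SXZ is therefore tight up to logarithms for every fixed budget.

Second, we show that any policy on any instance can be emulated with $s$ switches at a loss of $\widetilde O(\sqrt{KT/s}+K)$ (Theorem 2).

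Third, and this is the main result, we prove a matching lower bound (Theorem 3). For every $s$ there are instances with $K,d,n=O(\log^2 s)$ whose gap is at least $\sqrt{T/s}$ divided by a power of $\log s$. Thus no guarantee that is polynomial in $K,d,n$, as those of SXZ are, can have a better exponent of $s$.

To our knowledge, no earlier lower bound shows that polynomially many price changes are needed in this model with known demand. The closest observation is due to Li, Wang, and Zhang (2026): two optimal DLP solutions can differ in revenue by $\Omega(\sqrt T)$ because their variances differ. In their example one fixed assortment is the better choice, so the example does not force switching. Feng and Xiao (2000), Netessine (2006), and Çelik, Muharremoglu, and Savin (2009) study the structure of optimal single-product policies with restricted or costly price changes. Barak and Talgam-Cohen (2026) study multiplicative gaps under limited adaptivity in stochastic knapsack.

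### 1.2. Challenges and Approaches

The optimal policy can itself be $\Omega(\sqrt T)$ below the DLP value. The DLP is then too coarse a benchmark, and we must compare policies with one another.

#### 1.2.1. Algorithmic techniques.

We simulate the unrestricted policy. Real demands are collected in long runs and stored in queues, a device used for delayed feedback by Joulani, György, and Szepesvári (2013). When a queue is empty, the simulation receives a synthetic sample. The real use of every price vector then ends at the same fraction of its simulated use, which preserves feasibility. The resulting exponent has a diffusion counterpart in the estimate of Barles and Jakobsen (2007) that a switching cost $k$ changes the value of a control problem by $O(k^{1/3})$.

#### 1.2.2. Lower bound techniques.

Since demand is known, the indistinguishability arguments of SXZ do not apply. Theorem 1 instead reduces pricing to choosing which of two random walks to advance, in the spirit of Mandelbaum, Shepp, and Vanderbei (1990). An inverse-square rate in the number of alternations also appears in Braverman et al. (2013), for the information cost of AND.

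Theorem 3 rewards the seller for stopping a random walk inside a sparse periodic set. Binder and Braverman (2012) likewise use many small targets to slow down the walk-on-spheres algorithm. Our difficulty is that the target is non-convex, whereas inventory constraints are linear. We obtain a convex quadratic reward from the duration of a random walk. We then apply the classical encoding of binary variables by convex maximization (Raghavachari 1969).

**Roadmap.** Section 2 states the model. Section 3 treats the two-price example. Section 4 gives the general bounds and their implications, and Section 5 concludes. All proofs are in the appendix.

## 2. Problem Formulation

**NRM setup.** An instance consists of a horizon $T$, inventories $B_1,\dots,B_d$, a consumption matrix $A\in\mathbb R_+^{d\times n}$, price vectors $\boldsymbol p_1,\dots,\boldsymbol p_K$, and a known demand distribution on $[0,1]^n$ for each price vector. In period $t$ the seller chooses an action $z_t\in[K]$. A fresh demand vector $\boldsymbol Q$ is drawn from the corresponding distribution. It earns $\boldsymbol p_{z_t}^\top\boldsymbol Q$ and consumes $A\boldsymbol Q$.

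As in SXZ, selling ends at the first *overflow*, meaning that the cumulative consumption of some resource exceeds its inventory. Let $\tau$ be that period, with $\tau=T$ if there is no overflow. An overflowing period earns nothing.

Policies are non-anticipating and may be randomized. A switch occurs when $z_{t+1}\ne z_t$. The class $\Pi[s]$ contains the policies with at most $s$ switches almost surely, and $\pi^*[s]$ maximizes the expected revenue $\mathsf{Rev}$ over $\Pi[s]$.

The DLP allocates at most $T$ periods among the actions to maximize mean revenue, subject to mean consumption being at most $\boldsymbol B$. Note that $\Lambda\le K$.

**Regime for regret analysis.** We choose units so that revenue and the consumption of each resource lie in $[0,1]$ in every period. We assume $\min_iB_i\ge\underline bT$ for some $\underline b\in(0,1]$.

Both of our hard instances have independent demands across products. The convention $d<\min\{n,K\}-1$ of SXZ can be met by adding products without demand and duplicating actions, which leaves $\mathsf{Gap}$ unchanged. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

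## 3. Warm-up: Two Resources and Two Price Vectors

Consider a two-leg network with two local products and one connecting product:
$$A=\frac12\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad B_1=B_2=\frac T2,\qquad \boldsymbol p_1=\left(\tfrac16,\tfrac13,\tfrac12\right),\qquad \boldsymbol p_2=\left(\tfrac13,\tfrac16,\tfrac12\right).$$
Under $\boldsymbol p_k$, product $k$ has $\mathrm{Ber}(1/2)$ demand and product $3-k$ has demand exactly $1/2$. Product 3 has demand $\frac12\mathrm{Bin}(2,1/2)$ under both vectors. All mean demands equal $1/2$, so either price vector alone solves the DLP and $\Lambda=1$.

**Theorem 1.** *On this instance, for all $T\ge1$ and $s\ge0$,*
$$\frac{c\sqrt T}{(s+1)^2}-C\;\le\;\mathsf{Gap}(s)\;\le\;\frac{C\sqrt T}{(s+1)^2}+C.$$

The seller only decides which leg bears the local demand risk. Placing it on the leg with more remaining inventory is optimal up to an additive constant. The identity of that leg changes about $\sqrt T$ times. A seller with $s$ switches must ignore differences of order $\sqrt T/s$, and Appendix B computes the cost of doing so.

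## 4. The Optimal Rate for General Networks

### 4.1. Upper Bounds

Algorithm 1 converts any policy $\pi$ into a policy with at most $s$ switches.

---

**Algorithm 1: Limited-Switch Emulation**

**Input:** An instance, a policy $\pi$, and a budget $s$.

**Initialization:** Set
$$\ell=\log(dT),\qquad \eta=\frac{4K\log T}{s},\qquad \varepsilon=\frac{2}{\underline bT}\Big(1+\frac{\ell}{\underline b}+\sqrt{\tfrac32\ell\eta T}\Big),\qquad \gamma=\max\{1-\varepsilon,0\}.$$
Define a grid by $g_0=0$ and $g_{j+1}=\lfloor(1+\eta)g_j\rfloor+1$. For each $k$, set $N_k=0$ and create an empty queue.

**Policy:** Simulate $\pi$ with its own clock and inventory. Whenever it requests action $k$:

1. If $N_k$ is a grid point, post $\boldsymbol p_k$ until it has been used in $\lfloor\gamma N_k\rfloor$ real periods in total. Append the observed demands to queue $k$.
2. Remove the oldest entry of queue $k$ and give it to $\pi$. If the queue is empty, give $\pi$ an independent synthetic sample from the demand distribution of action $k$.
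3. Increase $N_k$ by one.

When the simulation ends, post each $\boldsymbol p_k$ in turn until its real total is $\lfloor\gamma N_k\rfloor$. Make no further switch.

---

**Theorem 2.** *For every instance with $T\ge3$ and $d\ge1$, and every $s$ with $4K\log T\le s\le T$, Algorithm 1 belongs to $\Pi[s]$. Its expected revenue falls short of $\mathsf{Rev}(\pi)$ by at most*
$$\frac5{\underline b}\sqrt{\frac{KT\log T\,\log(dT)}{s}}+\frac{4\log(dT)}{\underline b^2}+K+1.$$
*In particular, this quantity bounds $\mathsf{Gap}(s)$.*

For $\Lambda-1\le s<4K\log T$, the $\widetilde O(\sqrt T)$ bound of SXZ already has this order in $T$ and $s$.

### 4.2. Lower Bounds

**Theorem 3.** *There are absolute constants $c,C_0>0$ with the following property. For all $T\ge1$ and $s\ge0$, there is an instance with independent product demands, $\min_iB_i\ge T/4$, and $K,d,n\le C_0\log^2(s+2)$ such that*
$$\mathsf{Gap}(s)\ge\frac{c}{\log^{12}(s+2)}\sqrt{\frac{T}{s+1}}-2.$$
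*The bound holds even if only the expected number of switches is limited to $s$.*

**Proof Idea.** Two *search* actions drive a random walk $\boldsymbol y\in\mathbb Z^m$, where $m\approx\log_2s$. Let $L\approx\sqrt{T/s}$. The seller collects a full prize only if every coordinate of $\boldsymbol y$ ends within $L/4$ of a multiple of $L$. A typical position qualifies with probability about $2^{-m}$.

Two resources force the search actions to be used almost equally often. The seller can therefore accept a position only when the two counts nearly agree. Each switch creates only a bounded number of fresh opportunities to do so.

It remains to express "a multiple of $L$" by linear constraints. We write the multiple in binary. For each digit, the seller buys an allowance $x\in[0,R]$ at cost $x$. She may then run a random walk, which must end in $[-x,x]$, and earns $1/R$ per step. The net expected gain is at most $\mathbb E[x^2/R-x]$. This penalizes every choice except $x\in\{0,R\}$. Appendix D gives the full proof.

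### 4.3. Implications

Theorems 2 and 3 combine as follows.

**Corollary 1.** *Consider the instances with horizon $T$, $\min_iB_i\ge T/4$, and $K,d,n\le C_0\log^2(T+2)$. Uniformly over $4C_0\log^3(T+2)\le s\le T$,*
$$1+\sup\mathsf{Gap}(s)=\widetilde\Theta\big(\sqrt{T/s}\big),$$
*where the supremum is over these instances.*

Every budget in this range exceeds $K$, and hence exceeds the critical value $\Lambda-1$.

**Bounded loss needs polynomially many switches.** On the fixed instance of Section 3, $\Theta(T^{1/4})$ switches are necessary and sufficient for bounded loss. Over the class in Corollary 1, $T/\mathrm{polylog}(T)$ switches are necessary.

**A fee per switch costs $\widetilde\Theta(T^{1/3})$.** Suppose that switches are unlimited but each costs one unit of revenue. Take $s=\lfloor T^{1/3}\rfloor$. On the same class, Theorem 2 gives a total loss of $\widetilde O(T^{1/3})$ relative to free switching. On the instance of Theorem 3, every policy either pays more than $s$ in expected fees or loses $\widetilde\Omega(T^{1/3})$ in revenue.

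**Managerial implications.** The DLP identifies the price changes needed to balance mean consumption. Further changes can be valuable because they move demand risk between resources, and the DLP does not register this value.

## 5. Concluding Remarks

With known demand, the worst-case cost of a switching budget $s$ is $\widetilde\Theta(\sqrt{T/s})$. Two limitations remain.

First, the instances of Theorem 3 grow polylogarithmically with $s$, and their inventory ratios and some of their prices depend on $T$. For networks of fixed size, our results only place the worst-case exponent of $1/s$ between $1/2$ and $2$.

Second, Algorithm 1 is a reduction. It adds little computation to $\pi$, but it does not help to find a good $\pi$.

# Appendix

## A. Preliminaries

Let $\mathcal F_t$ be the history through period $t$, including the policy's random seed. Let $W_r$ denote a simple symmetric random walk. A *lazy* walk has steps $-1,0,1$ with probabilities $1/4,1/2,1/4$, so after $r$ steps it is distributed as $W_{2r}/2$.

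We use the standard binomial estimates
$$\Pr(W_r=x)\le\frac{C}{\sqrt{r+1}},\qquad |\Pr(W_r=x)-\Pr(W_r=x+2)|\le\frac C{r+1}.$$
In addition, $\Pr(W_r=x)\ge c/\sqrt r$ when $r\ge C$, $|x|\le10\sqrt r$, and $x\equiv r\pmod 2$.

We use the Azuma–Hoeffding inequality in the following form. Suppose that a martingale starts at zero and its increments lie in predictable intervals whose squared lengths sum to at most $V$. Then its maximum exceeds $a$ with probability at most $e^{-2a^2/V}$.

Other notation is local to each appendix.

## B. Proof of Theorem 1

We continue the demand process through period $T$ even after an overflow, using any non-anticipating continuation of the policy. Let $Y_j(t)$ be the sum of $2Q_j-1$ over the first $t$ periods for $j=1,2$. Let $Y_3(t)$ be the corresponding sum of $1-2Q_3$. Action $k$ moves $Y_k$ by $\pm1$ and leaves $Y_{3-k}$ unchanged. Define
$$D=Y_1-Y_2,\qquad S=Y_1+Y_2,\qquad M=\max\{Y_1,Y_2\},\qquad G=(M-Y_3)^+.$$
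Under every policy, each of $D$ and $S$ is a simple random walk independent of the lazy walk $Y_3$.

The cumulative consumption of resource $i$ is $t/2+(Y_i(t)-Y_3(t))/4$. Hence an overflow has occurred by period $t$ exactly when $G_t>2(T-t)$.

### B.1. A Formula for the Revenue

**Lemma 1.** *Uniformly over policies, $\mathsf{Rev}(\pi)=T/2-\mathbb E[G_T]/4+O(1)$.*

*Proof.* Each period has mean revenue $1/2$, so $\mathsf{Rev}(\pi)=\mathbb E[\tau]/2+O(1)$. The process $G$ moves by at most 2 per period, so $|G_\tau-2(T-\tau)|\le4$. It remains to show that $\mathbb E[G_T-G_\tau]=O(1)$.

If $\tau\le t<T$, then $G_t>2$. Thus $G=(S+|D|)/2-Y_3$ at both times $t$ and $t+1$. It follows that
$$\mathbb E[G_T-G_\tau]=\frac12\sum_{t=1}^{T-1}\Pr\big(D_t=0,\ G_t>2(T-t)\big).\tag{1}$$

Fix an even $t$ and condition on $D_t=0$. For $r<t$, the increment $D_{r+1}-D_r$ then has mean $-D_r/(t-r)$ given $\mathcal F_r$. Also $\mathbb E[D_r^2]=r(t-r)/(t-1)\le t-r$. We split
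$$Y_1(t)=\sum_{r<t}\mathbf 1\{z_{r+1}=1\}(D_{r+1}-D_r)$$
into its martingale and drift parts. Its conditional $L^2$ norm is at most $\sqrt t+\sum_{r<t}(t-r)^{-1/2}\le3\sqrt t$.

On $\{D_t=0\}$ we have $G_t\le|Y_1(t)|+|Y_3(t)|$, so $\mathbb E[G_t^2\mid D_t=0]\le16t$. By Chebyshev's inequality, (1) is at most
$$C\sum_{t=1}^{T-1}t^{-1/2}\min\Big\{1,\frac{4t}{(T-t)^2}\Big\}=O(1).\qquad\square$$

Put $\zeta=Y_3(T)$ and $\varphi_r(u)=\Pr(-u<W_r\le u)$. For an integer $\xi$, define
$$X(\xi)=\sum_{t=0}^{T-1}\mathbf 1\big\{Y_{z_{t+1}}(t)=\xi>Y_{3-z_{t+1}}(t)\big\}\,\varphi_{T-t-1}(|D_t|).$$

**Lemma 2.** *Uniformly over policies, $\mathsf{Rev}(\pi^*[\infty])-\mathsf{Rev}(\pi)=\mathbb E[X(\zeta)]/8+O(1)$.*

*Proof.* Condition on the entire path of $Y_3$. The steps of $Y_1$ and $Y_2$ remain fair. Let
$$U_t=2\max\{M_t,\zeta\}-S_t\ge0,\qquad h_r(u)=\mathbb E|u+W_r|.$$
For integers $u\ge0$,
$$h_{r+1}(u)=\tfrac12\big(h_r(u+1)+h_r(u-1)\big),\qquad h_r(u+1)-h_{r+1}(u)=\mathbb E[\operatorname{sign}(u+W_r)]=\varphi_r(u).$$

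Let $y$ be the coordinate about to move and $y'$ the resting coordinate. There are three cases.

- If $y\ne\max\{y',\zeta\}$, then $U$ takes a fair $\pm1$ step.
- If $y=y'\ge\zeta$, then $U$ moves from 0 to 1. Note that $\varphi_r(0)=0$.
- If $y=\zeta>y'$, then $U$ moves from $|D_t|$ to $|D_t|+1$.

Summing the conditional drifts of $h_{T-t}(U_t)$ gives
$$\mathbb E[U_T\mid Y_3]=h_T(2\zeta^+)+\mathbb E[X(\zeta)\mid Y_3].\tag{2}$$
We have $\mathbb E[U_T]=2\mathbb E[G_T]$, and the first term on the right does not depend on the policy. Moreover $X\ge0$, and $X=0$ for a policy that always moves a smallest coordinate among $Y_1,Y_2$. Lemma 1 completes the proof. $\square$

### B.2. Proof of the Lower Bound

Fix $\pi\in\Pi[s]$ and continue it without switching after $\tau$. Let $\sigma=s+1$ and $w=\lfloor c_0\sqrt T/\sigma\rfloor$, where $c_0\in(0,1)$ is a small absolute constant. If $w=0$ or $T$ is bounded, the additive constant covers the claim. We therefore assume that $w\ge1$ and that $T$ is large.

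A *cycle* of $D$ starts at 0 and successively hits $2w$, $w$, $-2w$, $-w$, and $0$. Call it *slow* if the passages $2w\to w$ and $-2w\to-w$ each last at least $w^2/32$ periods. Consider the first $4\sigma$ cycles, extending $D$ beyond $T$ if needed. Each of the following statements fails with probability at most $1/8$.

1. *All $4\sigma$ cycles end by time $T/2$.* Their total duration has the law of the first passage time of $W$ to $32\sigma w\le32c_0\sqrt T$. By reflection, the failure probability is at most $Cc_0$.
2. *At least $2\sigma$ of them are slow.* By Kolmogorov's inequality, a cycle fails to be slow with probability at most $1/16$. Markov's inequality gives the claim.
3. *We have $|M_t-Y_3(t)|\le4\sqrt T$ for all $t\le T/2$.* Apply Kolmogorov's inequality to the martingales $Y_1-Y_3$ and $Y_2-Y_3$.

Call a time $t<T/2$ *bad* if $z_{t+1}$ moves the larger of $Y_1,Y_2$, and in addition $|D_t|\ge w$ and $|M_t-Y_3(t)|\le4\sqrt T$. This event is $\mathcal F_t$-measurable.

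When all three statements hold, at least $\sigma$ slow cycles contain no switch. Whichever action is used in such a cycle, one of its two slow passages consists of bad times. The expected number of bad times is therefore at least $c\sigma w^2$.

At a bad time, the binomial estimates give
$$\Pr(\zeta=M_t\mid\mathcal F_t)\ge c/\sqrt T,\qquad \varphi_{T-t-1}(|D_t|)\ge cw/\sqrt T.$$
Hence $\mathbb E[X(\zeta)]\ge c\sigma w^3/T\ge c\sqrt T/\sigma^2$, and Lemma 2 gives the lower bound. $\square$

### B.3. Proof of the Upper Bound

Since $\mathsf{Gap}$ is non-increasing, we may assume $s\le\sqrt T$. Define levels
$$a_j=j+\Big\lfloor\frac{j\sqrt T}{s+1-j}\Big\rfloor,\qquad j=0,\dots,s.$$
The policy alternates between the two actions in $s+1$ phases. Phase $j\le s$ ends when the moving coordinate reaches $a_j$, and the last phase runs to the end. During phase $j$ the resting coordinate equals $a_{j-1}$. This policy is independent of $Y_3$, so it suffices to bound $\mathbb E[X(\xi)]$ for each fixed $\xi$.

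If $\xi\le0$ or $\xi$ is one of the levels, then $X(\xi)=0$.

Next suppose $a_{j-1}<\xi<a_j$. Only phase $j$ contributes. Put $g=a_j-a_{j-1}$, $x=\xi+a_{j-1}$, and $\bar x=a_j+a_{j-1}$. A contributing time $t$ satisfies $|D_t|\le g$, $S_t=x$, and $\max_{r\le t}S_r<\bar x$. By reflection, the last two conditions have probability
$$q_t=\Pr(W_t=x)-\Pr(W_t=2\bar x-x)\le Cg/(t+1).$$
The sum $\sum_tq_t$ is the expected number of visits to $x$ before hitting $\bar x$, which is at most $2g$. We use this sum for $t\le T/2$ and the pointwise bound for $t>T/2$:
$$\mathbb E[X(\xi)]\le\sum_{t<T}q_t\frac{Cg}{\sqrt{T-t}}\le\frac{Cg^2}{\sqrt T}.$$
Since $\xi>a_{j-1}$, we have $1+\xi/\sqrt T\ge(s+1)/(s+2-j)$. Therefore
$$g\le2+\frac{2\sqrt T(s+1)}{(s+2-j)^2}\le\frac{6\sqrt T}{s+1}\Big(1+\frac\xi{\sqrt T}\Big)^2.$$

Finally, suppose $\xi>a_s$. Then $1+\xi/\sqrt T\ge s+1$, and (2) gives $\mathbb E[X(\xi)]\le2\xi+4\sqrt T$.

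In every case,
$$\mathbb E[X(\xi)]\le\frac{C\sqrt T}{(s+1)^2}\Big(1+\frac{|\xi|}{\sqrt T}\Big)^4.$$
We average over $\xi=\zeta$, use $\mathbb E[\zeta^4]\le3T^2$, and apply Lemma 2. $\square$

## C. Proof of Theorem 2

The stated bound is at least $\varepsilon T+K+1$. It is trivial when $\varepsilon\ge1$, in which case the algorithm never switches. We therefore assume $\gamma=1-\varepsilon>0$. The range of $s$ gives $\eta\le1$ and $\eta T\ge4K$. We analyze the process through the final top-up as if real overflows did not stop it, and account for them at the end.

**Step 1: Switches and time.** We have $g_j\ge(1+\eta)^{j-1}$ for $j\ge1$, and $\log(1+\eta)\ge\eta/2$. Hence at most $1+s/(2K)$ positive grid points lie below $T$. Including the top-up, there are at most $2K+s/2\le s$ runs of a single price vector. They use $\sum_k\lfloor\gamma N_k\rfloor\le T$ periods.

**Step 2: Synthetic and unused samples.** Consider the last synthetic sample of action $k$, and let $g_j$ be the last grid point processed before it was drawn. At that moment all $\lfloor\gamma g_j\rfloor$ real samples of $k$ had been used. The number of synthetic samples of $k$ is therefore at most
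$$g_{j+1}-\lfloor\gamma g_j\rfloor\le(\eta+\varepsilon)N_k+2,$$
where $N_k$ is the final count. In total there are at most $F=(\eta+\varepsilon)T+2K$ synthetic samples. Since $\lfloor\gamma N_k\rfloor\le N_k$, at most $F$ real samples are never given to $\pi$.

**Step 3: Feasibility.** Let the real demands of each action be read from an i.i.d. tape. Whether a request receives a real sample is determined by the current value of $N_k$. If it does, it receives the first tape entry that $\pi$ has not seen. The simulation therefore has the law of a true run of $\pi$. Given the whole simulated history, the unused real samples are fresh independent draws, and their numbers are determined.

Fix a resource $i$, and let $c_{ik}$ be its mean consumption under action $k$. Write $\xi$ for the consumption of a sample minus its mean. Let $I_t$ indicate that simulated period $t$ receives a real sample. The total real and simulated consumptions satisfy
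$$C^{\rm real}-\gamma C^{\rm sim}=\sum_kc_{ik}\big(\lfloor\gamma N_k\rfloor-\gamma N_k\big)+\sum_t(I_t-\gamma)\xi_t+\sum_{\rm unused}\xi.\tag{3}$$
The first sum is non-positive. The other two form a martingale if we reveal the simulated history first and the unused samples afterwards. Its squared interval lengths sum to at most $\varepsilon^2T+2F\le3(\varepsilon+\eta)T$.

Thus, with probability at least $1-e^{-\ell}$, the right side of (3) is at most
$$\sqrt{\tfrac32\ell(\varepsilon+\eta)T}\le\sqrt{\tfrac32\ell\eta T}+\frac{\varepsilon\underline bT}2+\frac{3\ell}{4\underline b}\le\varepsilon\underline bT-1.$$
Since $C^{\rm sim}\le B_i+1$, this implies $C^{\rm real}\le B_i$. Consumption is non-negative, so no earlier overflow occurs either. A union bound over resources shows that a real overflow has probability at most $1/T$.

**Step 4: Revenue.** Identity (3) also holds for revenue. Its first sum is at least $-K$, and the other two have mean zero. Real overflows cost at most $T\cdot(1/T)=1$ in expectation. The algorithm therefore earns at least
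$$\gamma\,\mathsf{Rev}(\pi)-K-1\ge\mathsf{Rev}(\pi)-\varepsilon T-K-1.\qquad\square$$

## D. Proof of Theorem 3

### D.1. Key Definitions

**Parameters.** Let $m_0$ be a sufficiently large absolute constant. Choose, in this order:

- $m$, the least integer $m\ge m_0$ with $2^m\ge12e^{15}(s+1)m^5$;
- $J$, the least integer with $4^J\ge1152\,m^32^m$;
- $L$, the largest multiple of $4m^2$ for which $R=2^JL$ satisfies $32m^3R^2\le T$.

Then $m=O(\log(s+2))$, $2^m=O((s+1)m^5)$, and $2\le J\le m$.

If $L=0$, then $T=O((s+1)m^{15})$. The claimed bound is then non-positive for small $c$, and any instance satisfies it. Otherwise,
$$32m^3R^2\le T\le128m^3R^2,\qquad L\ge c\,m^{-11/2}\sqrt{T/(s+1)}.\tag{4}$$
Set $H=mL^2$, $\alpha=1/(200m^5)$, and $E=[m]\times[J]$.

**Actions and products.** There are $K=2mJ+4$ actions:

- two *search* actions;
- a *walk* action and a *reserve* action for each $e\in E$;
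- a *prize* action and an *idle* action.

There are $n=K+m+mJ$ products:

- Each action has a *counter* product, with demand 1 under that action.
- Each $j\in[m]$ has a *random* product, with demand $\frac12\mathrm{Bin}(2,1/2)$ under either search action.
- Each $e\in E$ has a *random* product, with demand $\mathrm{Ber}(1/2)$ under walk action $e$.

All other demands are zero, and all random demands are independent.

**State variables.** Let $N_1,N_2,N_e,x_e,v$ count the periods spent so far on search 1, search 2, walk $e$, reserve $e$, and the prize action. These counts are the cumulative sales of the corresponding counter products. Let $X_j$ and $X_e$ be the cumulative sales of the random products. Define
$$y_j=2X_j-N_1-N_2,\qquad u_e=2X_e-N_e,\qquad \lambda_j=\sum_{i=1}^J2^{-i}x_{(j,i)}-\frac R2,$$
$$\theta=t+\frac1m\Big(\sum_jX_j+\sum_eX_e\Big),\qquad \beta=v+\sum_e\Big(\frac{N_e}R-x_e\Big).$$
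The elapsed time $t$ is the total sale of counter products, so $\theta$ and $\beta$ are linear in cumulative sales. Each period raises $\theta$ by an amount in $[1,2]$. A search period moves the coordinates of $\boldsymbol y$ by independent lazy steps. A period of walk $e$ moves $u_e$ by a fair $\pm1$ step.

**Resources.** Consider the following $d=3mJ+2m+5$ inequalities, where $e\in E$ and $j\in[m]$:
$$\begin{gathered}0\le0,\qquad \pm(N_1-N_2)\le0,\qquad -N_1\le-2H,\\ \pm u_e-x_e\le0,\qquad x_e\le R,\\ \pm(y_j-\lambda_j)+v\le L/2,\qquad v\le L/4.\end{gathered}\tag{5}$$
Move the constants to the right and write the $i$th inequality as $f_i\le c_i$. Each $f_i$ is linear in cumulative sales, has coefficients of absolute value at most 2, and changes by at most 1 per period. Also $|c_i|\le\max\{2H,R\}\le T/2$.

For each inequality we create a resource with
$$\text{cumulative consumption }\ \frac13\Big(\theta+\frac{f_i}{2m}\Big),\qquad B_i=\frac13\Big(T+\frac{c_i}{2m}\Big)\ge\frac T4.$$
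This defines the matrix $A$. Its entries are non-negative because every coefficient of $\theta$ is at least $1/m$.

**Prices.** Under each action, a product that can be demanded is priced at its coefficient in $(\theta+\alpha\beta)/3$. This coefficient lies in $(0,1)$. All other products are priced at 1. The price vectors are then distinct, and cumulative revenue equals $(\theta+\alpha\beta)/3$. Revenue and consumption per period lie in $[0,1]$.

**Score.** Let $\Delta=\max_i(f_i-c_i)\ge0$ be the largest violation of (5). Define
$$\|\boldsymbol y\|=\max_j\operatorname{dist}(y_j,L\mathbb Z),\qquad \Phi=v+\sum_e\Big(\frac{u_e^2}R-x_e\Big)-100m^4\Delta.$$
Unless a time is specified, all variables are evaluated at $\tau$.

Several error terms below have the form $P(m)e^{-2m}R$ for a fixed polynomial $P$. Since $R\le2^mL$ and $2<e^2$, each such term is at most $L/(8m)$ once $m_0$ is large.

### D.2. Technical Lemmas

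**Lemma 3.** *Every policy satisfies $\big|\mathsf{Rev}(\pi)-T/3-(\alpha/3)\mathbb E[\Phi]\big|\le1$.*

*Proof.* An overflow occurs exactly when $\theta+\Delta/(2m)>T$. This quantity starts at most $T/4$, grows by at most 3 per period, and is at least $t$. Its value at $\tau$ therefore lies in $[T,T+3]$.

The collected revenue is $(\theta+\alpha\beta)/3$ minus an amount in $[0,1]$ for the last period. Hence it is within 1 of
$$\frac T3+\frac\alpha3\big(\beta-100m^4\Delta\big).$$
Finally, $u_e^2-N_e$ is a martingale and $\tau$ is bounded, so $\mathbb E[N_e]=\mathbb E[u_e^2]$. $\square$

The next lemma shows that the linear system (5) enforces a periodic target.

**Lemma 4.** *Every policy satisfies*
$$\mathbb E[\Phi]\le\frac L4-\mathbb E\Big[\Big(\|\boldsymbol y\|-\frac L4\Big)^++\Delta\Big]+\frac L{8m}.$$

*Proof.* Put $\tilde x_e=\min\{x_e,R\}$, $\delta_e=\min\{\tilde x_e,R-\tilde x_e\}$, and $\delta=\sum_e\delta_e$. By (5), $x_e\le\tilde x_e+\Delta$ and $|u_e|\le\tilde x_e+2\Delta$.

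Let $a=23m^2R$. On $[0,\infty)$, the function $r\mapsto r^2-((r-a)^+)^2$ is non-decreasing, $2a$-Lipschitz, and at most $r^2$. Also $\tilde x_e^2/R-\tilde x_e\le-\delta_e/2$. Together these give
$$\frac{u_e^2}R-x_e\le-\frac{\delta_e}2+92m^2\Delta+\frac{((|u_e|-a)^+)^2}R.\tag{6}$$

Now round every $x_e$ to a nearest point of $\{0,R\}$. This moves $x_e$ by at most $\delta_e+\Delta$. It moves each $\lambda_j$ by at most $\delta/2+\Delta$, to a point of $L\mathbb Z$. Hence (5) implies
$$\|\boldsymbol y\|\le L/2-v+\delta/2+2\Delta.$$
Combining this with $v\le L/4+\Delta$, we obtain
$$v-\delta/2\le L/4-(\|\boldsymbol y\|-L/4)^++2\Delta.\tag{7}$$
We sum (6) over the at most $m^2$ indices $e$ and use (7):
$$\Phi\le\frac L4-\Big(\|\boldsymbol y\|-\frac L4\Big)^+-\Delta+\sum_e\frac{((|u_e|-a)^+)^2}R.$$

By (4), $a^2\ge4mT$. The Azuma–Hoeffding inequality gives $\Pr(|u_e|>a+r)\le2e^{-2m}e^{-r^2/(2T)}$ for $r\ge0$. The last sum therefore has mean at most
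$$4m^2Te^{-2m}/R\le512m^5e^{-2m}R\le L/(8m).\qquad\square$$

**Lemma 5.** *After $r\ge H$ steps, a lazy walk occupies each residue modulo $L$ with probability between $(1-1/m)/L$ and $(1+1/m)/L$.*

*Proof.* By Fourier inversion on $\mathbb Z/L\mathbb Z$, the relative error is at most
$$\sum_{q=1}^{L-1}\cos^{2r}(\pi q/L)\le2\sum_{q\ge1}e^{-\pi^2q^2m}\le1/m.$$
Here we used $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. $\square$

**Lemma 6.** *Some policy satisfies $\mathbb E[\Phi]\ge L/4-L/(8m)$.*

*Proof.* The policy has three stages.

1. In each round, use search 1 for $H$ periods and then search 2 for $H$ periods. Declare success at the first round, from the second onward, that ends with $\|\boldsymbol y\|\le L/4$. Give up after $8m2^m+1$ rounds.
2. Using binary expansion, choose values $x_e\in\{0,R\}$ that make each $\lambda_j$ a nearest point to $y_j$ in $L\mathbb Z\cap[-R/4,R/4]$. For each $e$ with $x_e=R$, use reserve $e$ for $R$ periods. Then use walk $e$ until $|u_e|=R$, for at most $6mR^2$ periods.
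3. If the search succeeded, use the prize action for $L/4$ periods. Then idle until selling ends.

Stage 1 lasts at most $18m^22^mL^2\le R^2/(64m)$ periods. The non-idle periods number at most $8m^3R^2\le T/4$. By the growth bound in the proof of Lemma 3, no overflow interrupts them. Idling does not change $\Phi$. We now bound its three terms.

By Lemma 5, each eligible round succeeds with conditional probability at least $2^{-m}(1-1/m)^m\ge2^{-m}/4$. The search thus fails with probability at most $e^{-2m}$, and $\mathbb E[v]\ge L/4-e^{-2m}R$.

From any starting point, a simple random walk leaves $(-R,R)$ in mean time at most $R^2$. It therefore survives $6mR^2$ steps with probability at most $2^{-3m}\le e^{-2m}$. Hence $\mathbb E[u_e^2/R-x_e]\ge-e^{-2m}R$.

Only the inequalities of (5) that involve $\boldsymbol y$ can be violated, and $\Delta\le\sum_j(|y_j|-R/4)^+$. The bound on the length of Stage 1 gives
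$$\Pr(|y_j|>R/4+r)\le2e^{-2m}e^{-32mr^2/R^2}.$$
Integrating over $r$ yields $\mathbb E[\Delta]\le me^{-2m}R$.

Altogether, $\mathbb E[\Phi]\ge L/4-(1+m^2+100m^5)e^{-2m}R\ge L/4-L/(8m)$. $\square$

**Lemma 7.** *If a policy makes at most $s$ switches in expectation, then*
$$\Pr\big(\|\boldsymbol y\|\le L/4+L/m\ \text{ and }\ \Delta\le L/m\big)\le1/2.$$

*Proof.* Read the demands of the two search actions from independent infinite tapes. Let $\boldsymbol Y^k(N)$ be the contribution to $\boldsymbol y$ of the first $N$ entries of tape $k$. Then $\boldsymbol y=\boldsymbol Y^1(N_1)+\boldsymbol Y^2(N_2)$. Define
$$\boldsymbol Z(N)=\boldsymbol Y^1(N)+\boldsymbol Y^2(N),\qquad h=L^2/m^4.$$
Note that $h$ is an integer and $H=m^5h$.

**Step 1: A clean event.** Let $\mathcal E$ be the event that, for every $N\le T$, each coordinate of $\boldsymbol Z(N)-\boldsymbol Z(h\lfloor N/h\rfloor)$ has absolute value at most $L/m$. We apply the Azuma–Hoeffding inequality to each coordinate and each block of length $h$:
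$$\Pr(\mathcal E^c)\le2m(T/h+1)e^{-m^2/4}\le2m(128m^74^m+1)e^{-m^2/4}\le1/4.$$

**Step 2: Few indices are active.** For an integer $\nu\ge0$, let $\rho_\nu$ be the first time $t\le\tau$ at which $\min\{N_1,N_2\}=\nu H$. Set $\rho_\nu=\infty$ if there is no such time. Call $\nu$ *active* if $\rho_\nu<\infty$ and both counts are below $(\nu+3)H$ at time $\rho_\nu$. Whether $\nu$ is active is known at time $\rho_\nu$.

Suppose that $\nu$ and $\nu'\ge\nu+3$ are both active. Both counts then increase between $\rho_\nu$ and $\rho_{\nu'}$, so a switch occurs within that interval. Consecutive active indices in one residue class modulo 3 give disjoint intervals. A path with $\sigma$ switches thus has at most $3(\sigma+1)$ active indices. Their expected number is at most $3(s+1)$.

**Step 3: An active index rarely succeeds.** Let $\mathcal A_\nu$ be the event that $\|\boldsymbol Z(N)\|\le L/4+3L/m$ for some multiple $N$ of $h$ in $[(\nu+1)H,(\nu+2)H)$. There are $m^5$ such multiples.

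On $\{\rho_\nu<\infty\}$, select a search tape from which exactly $\nu H$ entries have been read at time $\rho_\nu$. Condition on $\mathcal F_{\rho_\nu}$ and on the whole of the other tape. For each such $N$, the vector $\boldsymbol Z(N)$ is then a fixed vector plus $m$ independent lazy walks of at least $H$ steps.

At most $L/2+6L/m+1\le(L/2)(1+14/m)$ residues qualify in each coordinate. By Lemma 5,
$$\Pr(\mathcal A_\nu\mid\mathcal F_{\rho_\nu})\le m^5\Big[\frac12\Big(1+\frac{14}m\Big)\Big(1+\frac1m\Big)\Big]^m\le e^{15}m^52^{-m}.$$
Summing over $\nu$ and using Step 2, we get
$$\Pr(\mathcal A_\nu\text{ holds for some active }\nu)\le3(s+1)e^{15}m^52^{-m}\le1/4.$$

**Step 4: Conclusion.** Suppose that $\mathcal E$ and the event in the lemma both hold. Let $N=\min\{N_1,N_2\}$ at time $\tau$. By (5), $|N_1-N_2|\le L/m$ and $N\ge2H-2L/m\ge H$.

Choose $\nu\ge0$ with $N\in[(\nu+1)H,(\nu+2)H)$. Then $\rho_\nu\le\tau$ and both final counts are below $(\nu+3)H$, so $\nu$ is active. Each coordinate of $\boldsymbol y-\boldsymbol Z(N)$ has absolute value at most $L/m$. On $\mathcal E$, it follows that
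$$\|\boldsymbol Z(h\lfloor N/h\rfloor)\|\le L/4+3L/m.$$
Thus $\mathcal A_\nu$ holds for an active $\nu$. Steps 1 and 3 bound the probability in the lemma by $1/4+1/4$. $\square$

### D.3. Putting Everything Together

Let $\pi$ make at most $s$ switches in expectation. By Lemma 7, with probability at least $1/2$ we have $(\|\boldsymbol y\|-L/4)^++\Delta\ge L/m$. Lemma 4 then gives
$$\mathbb E^\pi[\Phi]\le\frac L4-\frac{3L}{8m}.$$
The policy of Lemma 6 has an expected score that is larger by at least $L/(4m)$. By Lemma 3 and (4),
$$\mathsf{Rev}(\pi^*[\infty])-\mathsf{Rev}(\pi)\ge\frac{\alpha L}{12m}-2=\frac{L}{2400\,m^6}-2\ge\frac{c}{m^{12}}\sqrt{\frac T{s+1}}-2.$$
Since $m=O(\log(s+2))$ and $K,d,n=O(m^2)$, Theorem 3 follows. $\square$
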